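\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}[1]{\mathrm{E}\!\left[{#1}\right]}
\newcommand{\iE}[1]{\mathrm{E}[{#1}]}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Poisson}{\operatorname{Poisson}}
\newcommand{\eqlabel}[1]{\stackrel{(#1)}{=}}
\newcommand{\leqlabel}[1]{\stackrel{(#1)}{\leq}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\etaCT}{\widehat{\eta}_{\rm CTQM}}
\newcommand{\etaDT}{\widehat{\eta}_{\rm DTQM}}

\begin{document}
\title{Fisher Information in Focused Ion Beam Microscopy:
A Short Proof by Estimating the Ion Count}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A focused ion beam microscope estimates the secondary electron yield of a sample without knowing how many ions struck it.
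Peng, Murray-Bruce, and Goyal found that continuous-time measurement provides, at every dose, the Fisher information per ion that conventional measurement provides only as the dose vanishes.
They also identified the high-dose limit for conventional measurement.
This paper gives a short, self-contained proof of these results.
For each measurement, the information lost relative to an oracle equals the minimum mean-squared error in estimating the ion count.
The continuous-time formula and the low-dose limit then follow from Poisson thinning, and the high-dose limit follows from a linear estimate and the Cauchy--Schwarz inequality.
Neither the Neyman Type~A series nor an approximating distribution is used.
The method also gives explicit error bounds and proves that the conventional information per ion is strictly decreasing in the dose.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{ons} damage the samples that they are used to image, so the information obtained per ion is a basic figure of merit in focused ion beam (FIB) microscopy.
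At each pixel, a random number of ions arrives, and each releases a random number of secondary electrons (SEs).
The mean number of ions is the dose $\lambda$, and the quantity to be estimated is the mean SE yield per ion $\eta$.
A conventional measurement records the SE total.
A time-resolved measurement also records when the SEs were detected.

Time-resolved measurement was proposed by Peng et al.~\cite{PMBG20}, who gave low- and high-dose limits for the Fisher information (FI) of the SE total.
Peng, Murray-Bruce, and Goyal~\cite{PMG20} introduced a continuous-time model and compared its FI with these limits.
That comparison is the main result of~\cite{PMG20}, and it rests on three separate calculations.
The continuous-time FI is assembled from the FIs of a Poisson and a zero-truncated Poisson distribution.
The low-dose limit is taken term by term in a series involving ratios of Neyman Type~A probabilities.
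The high-dose limit is computed after replacing the SE total with a Gaussian variable; this step needs further justification, since convergence in distribution does not in general imply convergence of FI\@.
The decrease of the FI per ion from one limit to the other is supported by a plot.

Agarwal et al.~\cite{APG23} later recovered the low-dose value more quickly from a zero-inflated Poisson approximation, referring to~\cite{PMG20} for the limits under the exact distribution.
Choudhary et al.~\cite{CAG25} reviewed these results and developed analogues for Poisson mixtures.
Both~\cite[Sect.~VI]{PMG20} and~\cite[Sect.~II-E]{APG23} attribute the gain, informally, to better knowledge of the ion count.
Here we make that interpretation into an identity and derive the whole comparison from it.

The underlying techniques are classical.
The identity is a case of the missing information principle~\cite{OW72,Louis82}.
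The high-dose bound uses a shifted likelihood ratio, as in the Bobrovsky--Zakai bound~\cite{BZ76}.
Monotonicity uses a variance-drop argument~\cite{Hoeffding48,DKS01}, a method applied to FI and estimation error for independent sums in~\cite{TV06,MB07,Courtade16}.
We prove each of these in the form needed.

\subsection{Main Contributions}
\begin{itemize}
\item \emph{One identity for all measurement models.}
It reduces the continuous-time FI and the low-dose limit to one line each.
\item \emph{Bounds at every dose.}
Both limits follow from explicit two-sided inequalities for the exact model.
A separate short argument proves strict monotonicity, for which we know of no earlier proof.
\item \emph{Convergence of estimators.}
The convergence of quotient mode performance from discrete to continuous time, also established in~\cite{PMG20}, is obtained without evaluating limits of formulas.
\end{itemize}

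\subsection{Outline}
Section~\ref{sec:models} states the result, proves the identity, and treats conventional measurement.
Sections~\ref{sec:CT} and~\ref{sec:DT} treat continuous- and discrete-time measurement, and Section~\ref{sec:conclusion} concludes.
The high-dose lower bound and the monotonicity are derived in the two appendices.

\section{Measurement Models and Basic Analyses}
\label{sec:models}

\subsection{Measurement Models}
Fix $\eta>0$ and $\lambda>0$.
During a dwell time $[0,t]$, ions arrive as a Poisson process of known rate $\lambda/t$, so their number $M$ is $\Poisson(\lambda)$.
Ion $i$ carries a mark $X_i\sim\Poisson(\eta)$, its number of detected SEs.
The marks are independent of each other and of the arrival times.
The four measurements of~\cite{PMG20} are as follows:
\begin{itemize}
\item \emph{Oracle}: all arrival times and marks.
\item \emph{Conventional}: the total $Y=X_1+\cdots+X_M$.
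\item \emph{Continuous-time time-resolved (CTTR)}: the arrival times and marks of the $\Mt$ ions whose marks are positive.
\item \emph{Discrete-time time-resolved (DTTR)}: the SE totals $Y_1,\ldots,Y_n$ in $n$ equal subintervals of $[0,t]$.
\end{itemize}
Each measurement determines $Y$.
Given $M$, the total $Y$ is $\Poisson(M\eta)$, and hence
\begin{equation}
\label{eq:moments}
\iE{Y}=\cov(M,Y)=\lambda\eta,
\qquad
\var(Y)=\lambda\eta(1+\eta).
\end{equation}

Write $\rho=1-e^{-\eta}$.
We use two defining features of marked Poisson processes~\cite{Kingman93}.
First, the marked arrivals in disjoint sets of times are independent.
Second (thinning), the ions with positive marks and those with zero marks form independent Poisson processes.
Thus $\Mt\sim\Poisson(\lambda\rho)$, and $M-\Mt\sim\Poisson(\lambda e^{-\eta})$ is independent of the CTTR measurement.

\subsection{Statement of the Result}
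Let $\FI_Z(\eta\,;\lambda)$ be the FI about $\eta$ in a measurement $Z$, that is, the second moment of its score.
We prove the following statements, which together form the FI comparison of~\cite[Sects.~II-D, III-B, and IV-B]{PMG20}.
For all $\eta>0$ and $\lambda>0$,
\begin{equation}
\label{eq:main-CT}
\FI_{\rm CTTR}(\eta\,;\lambda)=\lambda\left(\frac1\eta-e^{-\eta}\right).
\end{equation}
The normalized FI $\FI_Y(\eta\,;\lambda)/\lambda$ is \emph{strictly decreasing} in $\lambda$, with
\begin{align}
\lim_{\lambda\to0}\frac{\FI_Y(\eta\,;\lambda)}{\lambda}&=\frac1\eta-e^{-\eta},
\label{eq:main-low}\\
\lim_{\lambda\to\infty}\frac{\FI_Y(\eta\,;\lambda)}{\lambda}&=\frac1\eta-\frac1{1+\eta}.
\label{eq:main-high}
\end{align}
In particular, $\FI_Y<\FI_{\rm CTTR}$ at every dose. Finally,
\begin{equation}
\label{eq:main-DT}
\FI_{\rm DTTR}(\eta\,;\lambda,n)\uparrow\FI_{\rm CTTR}(\eta\,;\lambda)
\quad\text{as }n\to\infty.
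\end{equation}

\subsection{Information Lost Relative to the Oracle}
For any of the four measurements $Z$, let
\[
D_Z=\E{(M-\iE{M\mid Z})^2}
\]
be the minimum mean-squared error (MSE) in estimating $M$ from $Z$. Then
\begin{equation}
\label{eq:identity}
\FI_Z(\eta\,;\lambda)=\frac{\lambda}{\eta}-D_Z.
\end{equation}

To see this, note that the oracle likelihood ratio of yield $\theta$ to yield $\eta$ is $(\theta/\eta)^Ye^{-(\theta-\eta)M}$.
The likelihood ratio for $Z$ is its conditional expectation under $\eta$, which is
\[
(\theta/\eta)^Y\,\iE{e^{-(\theta-\eta)M}\mid Z}
\]
because $Z$ determines $Y$.
All exponential moments of $M$ are finite, so we may differentiate inside the expectation at $\theta=\eta$.
The score of $Z$ is therefore $Y/\eta-\iE{M\mid Z}$.
Now write
\[
\frac{Y}{\eta}-M=\left(\frac{Y}{\eta}-\iE{M\mid Z}\right)-\bigl(M-\iE{M\mid Z}\bigr).
\]
The two terms on the right are orthogonal, since the first is a function of $Z$.
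Their second moments are $\FI_Z$ and $D_Z$.
The left side has second moment $\iE{\var(Y\mid M)}/\eta^2=\lambda/\eta$.
This proves~\eqref{eq:identity}.

If $Z$ is a function of the CTTR measurement, then $M-\Mt$ is independent of $(\Mt,Z)$ and simply adds its variance to the error:
\begin{equation}
\label{eq:split}
D_Z=\lambda e^{-\eta}+\min_u\,\iE{(\Mt-u(Z))^2},
\end{equation}
where the minimum is over all estimators $u$.

\subsection{Analyses for Conventional Measurement}
\subsubsection{Low-Dose Limit}
In~\eqref{eq:split}, estimate $\Mt$ by $\mathbf{1}_{\{Y>0\}}$, which equals $\mathbf{1}_{\{\Mt>0\}}$.
The squared error is at most $\Mt(\Mt-1)$, so
\begin{equation}
\label{eq:low}
0\leq D_Y-\lambda e^{-\eta}\leq\iE{\Mt(\Mt-1)}=(\lambda\rho)^2.
\end{equation}
Dividing by $\lambda$ and using~\eqref{eq:identity} proves~\eqref{eq:main-low}.

\subsubsection{High-Dose Limit}
By~\eqref{eq:moments}, the best affine estimate of $M$ from $Y$ is
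\begin{equation}
\label{eq:affine}
\frac{\lambda+Y}{1+\eta},
\end{equation}
with MSE $\lambda-(\lambda\eta)^2/\var(Y)=\lambda/(1+\eta)$.
This gives the upper bound in
\begin{equation}
\label{eq:high}
\frac{\lambda}{1+\eta+c/\lambda}\leq D_Y\leq\frac{\lambda}{1+\eta},
\qquad c=e^\eta-1-\eta.
\end{equation}
The lower bound is one application of the Cauchy--Schwarz inequality, given in Appendix~\ref{app:high}.
Dividing by $\lambda$ and using~\eqref{eq:identity} proves~\eqref{eq:main-high}.
More precisely, at every dose,
\[
0\leq\FI_Y(\eta\,;\lambda)-\frac{\lambda}{\eta(1+\eta)}\leq\frac{c}{(1+\eta)^2}.
\]

\subsubsection{Intermediate Doses}
Appendix~\ref{app:monotone} shows that $D_Y/\lambda$ is strictly increasing in $\lambda$.
By~\eqref{eq:identity}, the normalized FI is strictly decreasing.
Consequently the unbiased estimator $Y/\lambda$, whose variance is $\eta(1+\eta)/\lambda$, attains the Cram\'er--Rao bound asymptotically as $\lambda\to\infty$ but at no finite dose.

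\section{Continuous-Time Time-Resolved Measurement}
\label{sec:CT}

\subsection{Fisher Information}
The CTTR measurement determines $\Mt$, so~\eqref{eq:split} gives $D_{\rm CTTR}=\lambda e^{-\eta}$.
With~\eqref{eq:identity}, this proves~\eqref{eq:main-CT}.

\subsection{Quotient Mode Estimator}
The estimator formulas of~\cite{PMG20} play no role in the FI comparison; we include them for completeness, using the same conditioning as there.
Let $\etaCT=Y/\Mt$, with value $0$ when $\Mt=0$, an event of probability $q=e^{-\lambda\rho}$.
Given $\Mt=\ell>0$, the estimator averages $\ell$ independent positive marks, each with mean $\mu=\eta/\rho$ and variance $\sigma^2=\mu(1+\eta)-\mu^2$.
The laws of total expectation and total variance give
\begin{align}
\bias(\etaCT)&=(1-q)\mu-\eta,
\label{eq:QM-bias}\\
\var(\etaCT)&=q(1-q)\mu^2+\sigma^2\sum_{\ell\geq1}\frac{\mathrm{P}(\Mt=\ell)}{\ell}.
\label{eq:QM-var}
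\end{align}

\section{Discrete-Time Time-Resolved Measurement}
\label{sec:DT}

\subsection{Fisher Information}
The counts $Y_1,\ldots,Y_n$ are independent conventional measurements at dose $\lambda/n$, so
\[
\FI_{\rm DTTR}(\eta\,;\lambda,n)=\lambda\,\frac{\FI_Y(\eta\,;\lambda/n)}{\lambda/n}.
\]
This is strictly increasing in $n$ because the normalized FI is strictly decreasing in the dose.
Applying~\eqref{eq:identity} and~\eqref{eq:low} at dose $\lambda/n$ gives
\begin{equation}
\label{eq:DT-rate}
0<\FI_{\rm CTTR}(\eta\,;\lambda)-\FI_{\rm DTTR}(\eta\,;\lambda,n)\leq\frac{(\lambda\rho)^2}{n},
\end{equation}
which proves~\eqref{eq:main-DT}.

\subsection{Quotient Mode Estimator}
Let $L$ be the number of positive $Y_k$, and let $\etaDT=Y/L$, with value $0$ when $L=0$.
Then $L$ is binomial with parameters $n$ and $p=1-e^{-\lambda\rho/n}$, and $\mathrm{P}(L=0)=q$.
Given $L=\ell>0$, the estimator averages $\ell$ independent copies of $Y_1$ conditioned to be positive.
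Thus~\eqref{eq:QM-bias} and~\eqref{eq:QM-var} hold for $\etaDT$ with $L$ in place of $\Mt$ and with
\[
\mu=\frac{\lambda\eta}{np},
\qquad
\sigma^2=\mu\left(1+\eta+\frac{\lambda\eta}{n}\right)-\mu^2.
\]

Once $t/n$ is smaller than every gap between arrivals, $L=\Mt$ and so $\etaDT=\etaCT$.
Almost surely, this holds for all large $n$.
Both estimators lie in $[0,Y]$, and $\iE{Y^2}<\infty$.
By dominated convergence, the bias, variance, and MSE of $\etaDT$ converge to those of $\etaCT$.

\section{Conclusion}
\label{sec:conclusion}
The FI lost to source shot noise is exactly the minimum MSE for the ion count.
Per unit dose, this error is $e^{-\eta}$ for continuous-time measurement, which misses only the ions that produce no detected SEs.
For conventional measurement, it rises strictly from $e^{-\eta}$ to $1/(1+\eta)$, the error of the best affine estimate.
By~\eqref{eq:DT-rate}, a dose of $\lambda/n$ per subinterval costs at most $\rho^2\lambda/n$ in FI per ion relative to continuous time.

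\appendices
\section{High-Dose Lower Bound}
\label{app:high}
Let $f(y)=\iE{M\mid Y=y}$ and $F=M-f(Y)$, so that $\iE{F}=0$ and $\iE{F^2}=D_Y$.
With $0^0=1$, the joint probability mass function of $(M,Y)$ is
\[
P(m,y)=e^{-\lambda}\frac{\lambda^m}{m!}\,e^{-m\eta}\frac{(m\eta)^y}{y!}.
\]
Set $r(0,y)=0$ and, for $m\geq1$,
\[
r(m,y)=\frac{P(m-1,y)}{P(m,y)}=\frac{me^\eta}{\lambda}\left(1-\frac1m\right)^{y}.
\]
The variable $R=r(M,Y)$ lies in $[0,Me^\eta/\lambda]$, so it has finite variance.
Shifting the summation index $m$ shows that
\begin{equation}
\label{eq:shift}
\iE{R\,h(M,Y)}=\iE{h(M+1,Y)}
\end{equation}
whenever $h(M+1,Y)$ is integrable.
Taking $h=1$ gives $\iE{R}=1$, and taking $h(m,y)=m-f(y)$ gives $\iE{RF}=1$.
Moreover,
\begin{align*}
\lambda\,\iE{R^2}
&\eqlabel{a}\E{(M+1)e^\eta\left(1-\frac{1}{M+1}\right)^{Y}}\\
&\eqlabel{b}\E{(M+1)e^{\eta/(M+1)}}\\
&\leqlabel{c}\E{M+1+\eta+\frac{c}{M+1}}\\
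&\leqlabel{d}\lambda+1+\eta+\frac{c}{\lambda},
\end{align*}
where (\emph{a}) is~\eqref{eq:shift} with $h=r$;
(\emph{b}) follows from $\iE{z^Y\mid M}=e^{M\eta(z-1)}$;
(\emph{c}) from $e^{\eta/k}\leq1+\eta/k+c/k^2$ for $k\geq1$, seen by comparing power series in $\eta$; and
(\emph{d}) from $\iE{1/(M+1)}=(1-e^{-\lambda})/\lambda$.
The Cauchy--Schwarz inequality now gives
\[
1=\cov(R,F)^2\leq\var(R)\,D_Y\leq\frac{1+\eta+c/\lambda}{\lambda}\,D_Y,
\]
which is the lower bound in~\eqref{eq:high}.

\section{Monotonicity in the Dose}
\label{app:monotone}
Write $D(s)$ for $D_Y$ at dose $s$.
We show that $D(s)/s<D(\lambda)/\lambda$ for $0<s<\lambda$.
Choose the unit of time so that $t=\lambda$, and keep $f$ and $F$ from Appendix~\ref{app:high}.

\subsection{The Inequality}
Let $A\subseteq[0,\lambda]$ be a finite union of intervals with total length $|A|=s$.
Let $M_A$ and $Y_A$ be the ion and SE counts in $A$, and let $F_A$ be the conditional expectation of $F$ given the marked arrivals in $A$.
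The arrivals in the complement $A^{\rm c}$ are independent of those in $A$, so
\[
F_A=M_A-g_s(Y_A),
\quad
g_s(y)=\iE{f(y+Y_{A^{\rm c}})}-(\lambda-s).
\]
Thus $\varphi(s)=\iE{F_A^2}$ depends only on $s$, and it is the MSE of an estimate of the ion count at dose $s$. Hence
\begin{equation}
\label{eq:phi}
\varphi(0)=0,\qquad\varphi(s)\geq D(s),\qquad\varphi(\lambda)=D(\lambda).
\end{equation}

For $A\subseteq A'$, orthogonality gives $\iE{(F_{A'}-F_A)^2}=\varphi(|A'|)-\varphi(|A|)$, so $\varphi$ is nondecreasing.
Take disjoint sets $A,B,C$ of lengths $a,\delta,\delta$.
By independence, conditioning $F_{A\cup B\cup C}-F_{A\cup B}$ on the marked arrivals in $A\cup C$ gives $F_{A\cup C}-F_A$.
Conditioning does not increase second moments, so
\[
\varphi(a+2\delta)-\varphi(a+\delta)\geq\varphi(a+\delta)-\varphi(a).
\]
Being monotone and midpoint convex, $\varphi$ is convex. With~\eqref{eq:phi}, this yields
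\begin{equation}
\label{eq:monotone}
\frac{D(s)}{s}\leq\frac{\varphi(s)}{s}\leq\frac{\varphi(\lambda)}{\lambda}=\frac{D(\lambda)}{\lambda}.
\end{equation}

\subsection{Strictness}
Suppose that equality holds throughout~\eqref{eq:monotone} for some $0<s<\lambda$.
Then the convex function $\varphi$ meets its chord at an interior point, so it is linear.
For the two halves $A$ and $B$ of $[0,\lambda]$, the variables $F_A$ and $F_B$ are independent with mean zero, and therefore
\[
\iE{(F-F_A-F_B)^2}=\varphi(\lambda)-2\varphi(\lambda/2)=0.
\]
Every pair of integers $y,z\geq0$ has positive probability as a value of $(Y_A,Y_B)$, so $f(y+z)=g_{\lambda/2}(y)+g_{\lambda/2}(z)$ for all such pairs.
Comparing $z=1$ with $z=0$ shows that $f(y+1)-f(y)$ is constant.
The optimal estimate $f(Y)$ is then affine and must equal~\eqref{eq:affine}, giving $f(0)=\lambda/(1+\eta)$.
But $Y=0$ exactly when $\Mt=0$, so thinning gives $f(0)=\lambda e^{-\eta}<\lambda/(1+\eta)$.
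This contradiction completes the proof.

\end{document}
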